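# A short proof of the Handelman rank theorem for Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Hong proved that the Handelman hierarchy for the quadratic formulation of Max-Cut is exact at level $n$ on graphs with $n\ge 2$ nodes, and that level $n$ is needed for the complete graph when $n$ is odd. We give a short, self-contained proof, in which the lower bound comes from making one substitution and reading off one coefficient. The same inequality determines the value of every level on complete graphs. We also show that some restriction on $n$ is necessary: level 3 is exact on all graphs with four nodes.

*Keywords:* Polynomial optimization; Handelman hierarchy; Rank; Max-Cut; RLT

## 1. Introduction

Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,n\}$, $n\ge2$, and consider the problem

$$\max_{x\in[0,1]^n} f_G(x),\qquad f_G:=\sum_{ij\in E}d_{ij},\qquad d_{ij}:=x_i(1-x_j)+x_j(1-x_i). \tag{1}$$

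At a 0–1 point, $f_G$ counts the edges of the corresponding cut. Since $f_G$ is multilinear, the value of (1) is the size $\mathrm{OPT}(G)$ of a maximum cut. Handelman's Positivstellensatz [2] leads to a hierarchy of linear programming bounds on this value, whose *rank* is the first level that is exact on all instances.

Park and Hong [5, Proposition 3.5] state that the rank equals the number of nodes. What they prove is that level $n$ always suffices, and that level $n-1$ fails on $K_n$ for every odd $n\ge3$. They take the upper bound from De Klerk and Laurent [1]. For the lower bound, they first use a separation lemma to reduce to non-membership in a cone. They then propose an explicit hyperplane and evaluate it on the objective. Its validity on the cone is checked by an alternating binomial sum in the top degree and by induction in the lower degrees.

A second route, described in [5, Remark 5.4], invokes LP duality and a theorem of Laurent [3] on the Sherali–Adams hierarchy. Later, Laurent and Sun [4] obtained the upper bound by interpolation, and recovered several results of Park and Hong by reformulating the hierarchy with valid inequalities of the cut polytope.

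Our contribution is a direct proof of the lower bound, with no separation, duality, summation identity or induction. We replace every variable in a certificate by $u/(1+u)$, clear denominators, and look at the middle coefficient.

The ingredients are classical. The substitution is a form of the Goursat transform, which Powers and Reznick [6] use to study the degree of such certificates in one variable, including for quadratics. A similar homogenization on the simplex appears in [4, Lemma 1]. The test graph is that of [5], where the variables are also set equal in the course of checking the hyperplane.

Section 2 fixes the notation, and Section 3 contains the whole proof. The other two sections are complements. Section 4 computes the bounds for complete graphs and discusses even $n$. Section 5 relates the proof to the hyperplane of [5] and to the Reformulation Linearization Technique (RLT).

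## 2. Handelman hierarchy

Let $e$ be the all-ones vector. For $\alpha,\gamma\in\mathbb N^n$, write $|\alpha|=\sum_i\alpha_i$ and $x^\alpha(e-x)^\gamma=\prod_i x_i^{\alpha_i}(1-x_i)^{\gamma_i}$. The Handelman cone of level $t$ for the hypercube is

$$H_t:=\Big\{\sum_{|\alpha|+|\gamma|\le t}c_{\alpha,\gamma}\,x^\alpha(e-x)^\gamma \;\Big|\; c_{\alpha,\gamma}\ge0\Big\}.$$

For $t\ge2$, the associated bound for (1) is

$$p_t^{\mathrm{han}}(G):=\inf\{\lambda \mid \lambda-f_G\in H_t\}.$$

This is the hierarchy of [5], written for maximization. The cones are nested and their members are nonnegative on $[0,1]^n$, so

$$p_t^{\mathrm{han}}(G)\ge p_{t+1}^{\mathrm{han}}(G)\ge \mathrm{OPT}(G).$$

The *rank of $G$* is the least $t\ge2$ with $p_t^{\mathrm{han}}(G)=\mathrm{OPT}(G)$. We write $r(n)$ for the largest rank of a graph with $n$ nodes.

## 3. Application to Max-Cut

The upper bound rests on a standard interpolation argument; see, e.g., [4, Corollary 1].

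**Lemma 3.1.** *If a multilinear polynomial $h$ involves at most $t$ variables and is nonnegative at all 0–1 points, then $h\in H_t$.*

**Proof.** Apply the identity $h=x_i\,h|_{x_i=1}+(1-x_i)\,h|_{x_i=0}$ to each variable of $h$ in turn. This writes $h$ as a combination of products of at most $t$ factors $x_i$ or $1-x_i$, whose coefficients are values of $h$ at 0–1 points. □

The lower bound depends only on the number of edges.

**Theorem 3.2.** *For every graph $G=(V,E)$ and every integer $k\ge1$,*

$$p_{2k}^{\mathrm{han}}(G)\ge\frac{k}{2k-1}\,|E|.$$

**Proof.** Suppose that $\lambda-f_G=\sum c_{\alpha,\gamma}\,x^\alpha(e-x)^\gamma$, where $c_{\alpha,\gamma}\ge0$ and $|\alpha|+|\gamma|\le2k$. Put $x_i=u/(1+u)$ for all $i$, so that $1-x_i=1/(1+u)$, and multiply by $(1+u)^{2k}$. This gives the polynomial identity

$$\lambda(1+u)^{2k}-2|E|\,u(1+u)^{2k-2}=\sum c_{\alpha,\gamma}\,u^{|\alpha|}(1+u)^{2k-|\alpha|-|\gamma|}.$$

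The right-hand side has nonnegative coefficients. Hence the coefficient of $u^k$ on the left is nonnegative, that is,

$$\lambda\ \ge\ 2|E|\binom{2k-2}{k-1}\Big/\binom{2k}{k}\ =\ \frac{k}{2k-1}\,|E|. \qquad\square$$

The rank theorem follows.

**Proposition 3.3** (Park and Hong [5]). *Every graph with $n\ge2$ nodes has rank at most $n$. For every odd $n\ge3$, the graph $K_n$ has rank exactly $n$, and so $r(n)=n$.*

**Proof.** Lemma 3.1 gives $\mathrm{OPT}(G)-f_G\in H_n$, which proves the first claim. If $n=2k+1$, then $K_n$ has $k(2k+1)$ edges, and Theorem 3.2 yields

$$p_{n-1}^{\mathrm{han}}(K_n)\ \ge\ \frac{k^2(2k+1)}{2k-1}\ =\ k(k+1)+\frac{k}{2k-1}\ >\ k(k+1)=\mathrm{OPT}(K_n). \qquad\square$$

## 4. Error of Handelman hierarchy for complete graphs

Theorem 3.2 is sharp on complete graphs. To see this, we average over the $t$-subsets of $V$, a device also used in [5, Section 4].

**Proposition 4.1.** *Let $2\le t\le n$ and $k=\lceil t/2\rceil$. Then*

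$$p_t^{\mathrm{han}}(K_n)=\frac{k}{2k-1}\binom n2 .$$

**Proof.** Put $\theta=k/(2k-1)$. As $t\le2k$, Theorem 3.2 gives $p_t^{\mathrm{han}}(K_n)\ge\theta\binom n2$.

For the converse, note that $\mathrm{OPT}(K_t)$ is $k^2$ if $t=2k$, and $k(k-1)$ if $t=2k-1$. In both cases it equals $\theta\binom t2$. By Lemma 3.1,

$$\sum_{\{i,j\}\subseteq S}(\theta-d_{ij})\in H_t\qquad\text{for all } S\subseteq V \text{ with } |S|=t.$$

Each pair of nodes lies in $\binom{n-2}{t-2}$ such sets. Summing over $S$ and dividing by this number gives $\theta\binom n2-f_{K_n}\in H_t$. □

We now turn to even $n$, which the construction in [5] does not cover.

**Corollary 4.2.** *For even $n\ge4$, the rank of $K_n$ is $n-1$, and hence $n-1\le r(n)\le n$. Moreover, $r(4)=3$.*

**Proof.** Level $n$ is exact, and $k/(2k-1)$ is strictly decreasing in $k$. So, by Proposition 4.1, a level $t\le n$ is exact on $K_n$ if and only if $\lceil t/2\rceil=\lceil n/2\rceil$. This proves the first claim.

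Now let $G\ne K_4$ have four nodes. Lemma 3.1 gives $1-d_{ij}\in H_2$. If $G$ has no triangle, then it is bipartite, and

$$\mathrm{OPT}(G)-f_G=\sum_{ij\in E}(1-d_{ij})\in H_2.$$

Otherwise, let $T$ be the edge set of a triangle of $G$. Since $G$ is a subgraph of a 4-cycle with one chord, $\mathrm{OPT}(G)=|E|-1$. By Lemma 3.1 again,

$$\mathrm{OPT}(G)-f_G=\Big(2-\sum_{ij\in T}d_{ij}\Big)+\sum_{ij\in E\setminus T}(1-d_{ij})\in H_3. \qquad\square$$

**Remark 4.3.** Since $r(4)=3$, Proposition 3.5 of [5] cannot be read as saying that $r(n)=n$ for every $n$. Proposition 3.3 above is the statement proved there. For even $n\ge6$, we do not decide between the values $n-1$ and $n$.

## 5. Handelman hierarchy and RLT

The proof of Theorem 3.2 needs no dual solution, but it produces one. For $\deg h\le2k$, let $L(h)$ be the coefficient of $u^k$ in $(1+u)^{2k}\,h\big(\tfrac{u}{1+u}e\big)$. Then

$$L\big(x^\alpha(e-x)^\gamma\big)=\binom{2k-|\alpha|-|\gamma|}{k-|\alpha|}\ge0\qquad(|\alpha|+|\gamma|\le 2k), \tag{2}$$

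where $\binom ab=0$ unless $0\le b\le a$. Thus $y_\alpha=L(x^\alpha)/L(1)$ is feasible for the variant of RLT that is dual to level $2k$ of the hierarchy [5, Section 5].

**Remark 5.1.** On a monomial of degree $i$, the functional $L$ takes the value $\binom{2k-i}{k-i}$. These are exactly the entries of the separating vector in [5, Theorem 3.4], so the two proofs detect the same obstruction. When the vector is given by its entries, its nonnegativity on $H_{2k}$ has to be verified, and this takes up most of the proof in [5]. When it is viewed as a coefficient, (2) is immediate in all degrees.

**Remark 5.2.** The original RLT of Sherali and Adams [7] also uses the relations $x_i^2=x_i$. Its certificates therefore only require that $\lambda-f_G$ agree on $\{0,1\}^n$ with a member of $H_t$. As noted in [4, Lemma 4], this gains nothing. Indeed, discard the products that contain both $x_i$ and $1-x_i$ for some $i$, and lower all positive exponents to 1. The result is a multilinear member of $H_t$ with the same values on $\{0,1\}^n$, so it equals $\lambda-f_G$. Hence the results of Sections 3 and 4 also hold for this hierarchy in the node variables, with levels indexed by degree.
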